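# A sharp tractability threshold for CVaR-based variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities (VIs) whose map is the componentwise conditional value-at-risk (CVaR), at level $\alpha\in(0,1)$, of a random map. Every realization of the random map is assumed to be $\mu$-strongly monotone and $\ell$-Lipschitz. We show that the worst-case complexity changes at $\ell/\mu=1/\sqrt{1-\alpha}$, or at $(1+\sqrt\alpha)/(1-\sqrt\alpha)$ if the realizations are gradients. Up to this threshold the VI is monotone, and on the unit ball it can be solved to gap $\epsilon$ with a number of evaluations independent of the dimension $n$. Beyond it, for large $n$ and small $\epsilon$, the randomized evaluation complexity is $(1/\epsilon)^{\Theta(n)}$. This holds even if the solution is unique and each evaluation reveals all realizations. Beyond the threshold, we also give affine costs on which projected stochastic approximation fails with high probability for all large sample sizes, and we prove PPAD-hardness for affine costs and rational $\alpha$.

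## I. Introduction

Equilibria of risk-averse agents can be described by a VI in which each component of the map is the CVaR of an uncertain cost. Verbree and Cherukuri [1] give three stochastic approximation schemes for such problems. All three guarantees assume that the map is strictly monotone *after* the CVaR has been taken. A modeler, however, usually knows properties of the costs for each value of the uncertainty. For risk-neutral agents this makes no difference, because expectation preserves monotonicity. For risk-averse agents it does, because each component has its own set of worst outcomes. We determine how well conditioned the realizations must be for monotonicity to survive, and we show that past this point no algorithm is efficient in the worst case.

#### Literature review

The sufficient condition for monotonicity in [1, Lemma IV.2] requires additive uncertainty. The sample average approach of [2] needs no monotonicity, but leaves the sampled VI to be solved. For games in which players minimize a CVaR, [3] shows by example that risk aversion can destroy uniqueness of the equilibrium, and gives a sufficient condition for strong monotonicity. For regularized preference games, [4] gives a sufficient bound on the risk level. To our knowledge, no exact threshold or matching lower bound is available for the model of [1]. A related source of hardness appears in [5], where Wardrop equilibria with class-dependent affine costs are shown to be PPAD-complete.

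Exponential query lower bounds for fixed points originate in [6]. They were extended to randomized algorithms in [7] and to the Euclidean norm in [8], [9]. Smooth instances with inverse polynomial accuracy are used in [10]. Our Lemma IV.4 takes from [6] the idea of a tube with forward, inward and backward layers. It hides the tube using random vectors, as is common in optimization lower bounds [11]. We prove the lemma in full because we need dimension-free second derivatives, a unique solution and the dependence on the accuracy together.

#### Statement of Contributions

Our *first contribution* is the threshold on $\ell/\mu$. Below it, a short argument shows that the map is strongly monotone, as [1] requires. Above it, we show that VIs with arbitrary smooth maps embed into CVaR-based VIs, at the cost of a constant factor in dimension. The embedding works even when every realization is the gradient of a strongly convex function.

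Our *second contribution* is the evaluation complexity on the unit ball. Let $\Delta>0$ be the amount by which $\ell$ exceeds its critical value. Gaps above a constant multiple of $\Delta$ can be reached at dimension-free cost. Gaps $\epsilon$ below a smaller multiple of $\Delta$ cost $(\Delta/\epsilon)^{\Theta(n)}$ evaluations for large $n$. Both multiples depend only on $\alpha$.

Our *third contribution* concerns affine costs above the threshold. We show that the convergence guarantee for the projected algorithm of [1] does not extend to them, and that the problem is PPAD-hard for rational $\alpha$.

## II. Preliminaries

*1) Notation:* We write $[m]=\{1,\dots,m\}$, $\mathbb B_n$ for the closed Euclidean unit ball, and $\Pi_{\mathcal H}$ for the projection onto $\mathcal H$. Derivatives are measured in operator norm. Decision variables arranged as matrices carry the Frobenius inner product. The symbol $K$ denotes an absolute constant, while $K_\alpha,c_\alpha>0$ depend only on $\alpha$. These constants may change between occurrences.

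*2) Variational inequalities:* For a nonempty compact convex set $\mathcal H$ and a continuous map $F$, let
$$\operatorname{gap}_{\mathcal H,F}(h):=\max_{h'\in\mathcal H}\langle F(h),h-h'\rangle,\qquad h\in\mathcal H .$$
The solutions of $\mathrm{VI}(\mathcal H,F)$ are the points with zero gap, and at least one exists [12]. A map $f$ is $\mu$-strongly monotone if $\langle f(h)-f(h'),h-h'\rangle\ge\mu\|h-h'\|^2$. If $f$ is also $\ell$-Lipschitz, then $f-L\,\mathrm{id}$ is $L\rho$-Lipschitz [13], where
$$(L,\rho)=\Big(\frac{\ell^2}{\mu},\sqrt{1-\frac{\mu^2}{\ell^2}}\Big)\ \text{ in general},\qquad (L,\rho)=\Big(\frac{\ell+\mu}{2},\frac{\ell-\mu}{\ell+\mu}\Big)\ \text{ for gradients}.\tag{1}$$

*3) Conditional value-at-risk:* For integrable $Z$, let $\operatorname{CVaR}_\alpha[Z]=\inf_\eta\{\eta+\alpha^{-1}\mathbb E[Z-\eta]^+\}$. This equals the maximum of $\mathbb E[YZ]$ over all $0\le Y\le1/\alpha$ with $\mathbb EY=1$ [14, Ch. 6]. Every such $Y$ has $\mathbb EY^2\le1/\alpha$, so
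$$|\operatorname{CVaR}_\alpha[Z]-\operatorname{CVaR}_\alpha[Z']|^2\le\alpha^{-1}\mathbb E|Z-Z'|^2.\tag{2}$$
If $Z$ takes $m$ equally likely values $z_1\ge\dots\ge z_m$, then
$$\operatorname{CVaR}_\alpha[Z]=\frac1m\sum_{i=1}^m w_iz_i,\qquad w_i:=\frac1\alpha\min\{1,[\alpha m-i+1]^+\}.\tag{3}$$
These weights satisfy $\frac1m\sum_iw_i=1$, and $\frac1m\sum_iw_i^2\to1/\alpha$ as $m\to\infty$.

## III. Problem statement and motivating example

Fix $\alpha\in(0,1)$ and $0<\mu\le\ell$. Let $C(h,\xi)\in\mathbb R^n$ be integrable in the random variable $\xi$ for each $h\in\mathbb R^n$. Following [1], set
$$F_i(h):=\operatorname{CVaR}_\alpha[C_i(h,\xi)],\qquad i\in[n].$$
The costs belong to the *general class* if every $C(\cdot,\xi)$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$. They belong to the *potential class* if every $C(\cdot,\xi)$ is also a gradient. Define
$$\kappa_\alpha:=\begin{cases}1/\sqrt{1-\alpha}&\text{(general class)},\\[2pt](1+\sqrt\alpha)/(1-\sqrt\alpha)&\text{(potential class)},\end{cases}\qquad\Delta:=\ell-\kappa_\alpha\mu .$$
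All results below hold for either class, with the corresponding $\kappa_\alpha$, $L$ and $\rho$. By (1), $\Delta$ has the same sign as $\rho-\sqrt\alpha$. At the level $\alpha=0.05$ used in [1], the two thresholds are about $1.026$ and $1.576$.

An *evaluation* at $h\in\mathbb R^n$ returns $C(h,\xi)$ for all $\xi$, and the distribution of $\xi$ is known. One evaluation thus determines $F(h)$ and can simulate any number of samples at $h$. Let $Q(n,\epsilon)$ be the least number of evaluations with which some randomized algorithm, for all costs in the class, finds $h\in\mathbb B_n$ with $\operatorname{gap}_{\mathbb B_n,F}(h)\le\epsilon$ with probability at least $1/2$.

To see the mechanism behind the threshold, take $\alpha=1/2$, let $\xi=\pm1$ be equally likely, and set
$$C(h,\xi)=\big(h_1-\xi h_2+\xi-1,\ \ h_2+\xi h_1-\xi-1\big).$$
Both realizations have $\mu=1$ and $\ell=\sqrt2$, which is critical for the general class. On $\mathbb B_2$, the first component is largest at $\xi=1$ and the second at $\xi=-1$. Hence $F(h)=(h_1-h_2,\,h_2-h_1)$, which vanishes on the diagonal. Any slack in $\ell$ can then be used to place an arbitrary small map on that diagonal.

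## IV. Complexity of solving $\mathrm{VI}(\mathcal H,F)$

### A. Upper bounds

The case $\sigma=0$ of the next result is the additive setting of [1, Lemma IV.2].

**Lemma IV.1** *(Sufficient condition for monotonicity):* Suppose $C(h,\xi)=f(h)+g(h,\xi)$, where $\mathbb E\|g(h,\xi)-g(h',\xi)\|^2\le\sigma^2\|h-h'\|^2$ for all $h,h'$. Then $F-f$ is $\sigma/\sqrt\alpha$-Lipschitz. In particular, for costs in either class, $\mathrm{id}-F/L$ is $\rho/\sqrt\alpha$-Lipschitz. Thus $F$ is continuous, monotone if $\Delta\le0$, and strongly monotone if $\Delta<0$.

*Proof.* We have $F_i-f_i=\operatorname{CVaR}_\alpha[g_i]$. Summing (2) over $i$ proves the first claim. For the second, take $f=L\,\mathrm{id}$ and $\sigma=L\rho$. This gives $\langle F(h)-F(h'),h-h'\rangle\ge L(1-\rho/\sqrt\alpha)\|h-h'\|^2$. ∎

So for $\Delta<0$, the assumptions on $F$ in all three convergence results of [1] hold. The following bounds combine the lemma with standard proximal regularization [12, Ch. 12].

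**Proposition IV.2** *(Upper bounds on the number of evaluations):* Let $\epsilon>0$.

1. If $\Delta<0$, then $Q(n,\epsilon)=O(\log(2+\ell/\epsilon))$, with a constant depending only on $\alpha$ and $\ell/\mu$.
2. If $\Delta\ge0$ and $\epsilon\ge16\Delta/(\kappa_\alpha-1)$, then $Q(n,\epsilon)\le K_\alpha(1+\ell/\epsilon)\log(2+\ell/\epsilon)$.
3. If $\Delta>0$, then $Q(n,\epsilon)\le K_\alpha(1+K_\alpha\Delta/\epsilon)^n(\ell/\Delta)\log(2+\ell/\epsilon)$.

*Proof.* All gaps are taken over $\mathbb B_n$. Suppose $S=\mathrm{id}-F/L$ is $q$-Lipschitz with $q<1$, and iterate $h^{k+1}=\Pi_{\mathbb B_n}(S(h^k))$ from $h^0\in\mathbb B_n$. For $h'\in\mathbb B_n$, the projection inequality gives
$$\langle F(h^{k+1}),h^{k+1}-h'\rangle\le L\langle S(h^k)-S(h^{k+1}),h^{k+1}-h'\rangle\le4Lq^{k+1}.\tag{4}$$
This proves the first claim.

Now let $\Delta\ge0$ and $\eta=\Delta/(\kappa_\alpha-1)$. The costs $C+\eta\,\mathrm{id}$ have parameters $(\mu+\eta,\ell+\eta)$, whose ratio is $\kappa_\alpha$. By Lemma IV.1, $\mathrm{id}-(F+\eta\,\mathrm{id})/L'$ is nonexpansive for some $L'\le K_\alpha\ell$. For $z\in\mathbb B_n$ and $\eta'>0$, put
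$$F_z(h)=F(h)+(\eta+\eta')(h-z).$$
Then $\mathrm{id}-F_z/(L'+\eta')$ is $q$-Lipschitz with $q=L'/(L'+\eta')$. Run the above iteration for $F_z$ from $h^0=z$. By (4),
$$\operatorname{gap}_F(h^k)\le4(L'+\eta')q^k+2(\eta+\eta')\|h^k-z\|.\tag{5}$$
For the second claim take $\eta'=\epsilon/16$, so that the last term is at most $\epsilon/2$.

For the third claim take $\eta'=\eta$ and $r=\epsilon/(24\eta)$. Run the iteration from each point of an $r$-net of $\mathbb B_n$ of size at most $(1+2/r)^n$. One of these points $z$ is within $r$ of a solution $h^*$. Since $h^*$ is a fixed point of the iteration for $F_{h^*}$, that run satisfies
$$\|h^{k+1}-h^*\|\le q\|h^k-h^*\|+2(1-q)r .$$
Hence $\|h^k-h^*\|\le2r$ for all $k$, and the last term of (5) is at most $12\eta r=\epsilon/2$. The first term is at most $\epsilon/2$ after $K_\alpha(\ell/\Delta)\log(2+\ell/\epsilon)$ steps. Return the final iterate with the smallest gap. ∎

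### B. Embedding arbitrary variational inequalities

Call a smooth map $G:\mathbb R^d\to\mathbb R^d$ *normalized* if $G$, $DG$ and $D^2G$ have norm at most one on $3\mathbb B_d$. We replace each of its variables by $m$ copies and arrange these in a matrix $h\in\mathbb R^{d\times m}$. Write $v=\mathbf 1_m/\sqrt m$ and $P=I-vv^\top$.

**Proposition IV.3** *(Embedding above the threshold):* Let $\Delta>0$. There is an integer $m$, depending only on $\alpha$ and $\ell/\mu$, with the following property. For every $d$, every normalized $G$ and every $0<t\le c_\alpha\Delta$, the class contains smooth costs on $\mathbb R^{d\times m}$, with $\xi$ uniform on $[m]$, such that
$$F(h)v=t\,G(hv),\qquad\langle F(h),hP\rangle\ge\frac\mu4\|hP\|^2\qquad\text{for }\|h\|\le2.\tag{6}$$
An evaluation at any $h$ can be computed from $G(hv)$ and $DG(hv)$. If $G$ is linear, the costs can be taken affine.

*Proof.* We choose the parameters, build a linear map whose risk-weighted average annihilates $v$, and then perturb it by a gradient.

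*Step 1: parameters.* Put $s=\Delta/(2\kappa_\alpha+2)$, so that $\kappa_\alpha(\mu+s)<\ell-s$. With the weights (3), define $\alpha_0$ and $\chi\ge0$ by
$$\frac1{\alpha_0}=1+\chi^2=\frac1m\sum_iw_i^2 .$$
Since $\alpha_0\to\alpha$ as $m\to\infty$, we can fix an odd $m$ with
$$\kappa_{\alpha_0}(\mu+s)<\ell-s,\qquad\chi^2\ge1-\alpha.\tag{7}$$
Let $\pi_j\in[m]$ be congruent to $j+\xi$ modulo $m$, and let $W=\operatorname{diag}(w_{\pi_1},\dots,w_{\pi_m})$. Then $\mathbb EW=I$ and $\mathbb EW^2=I/\alpha_0$. Moreover,
$$Wv=v+\chi u$$
for a random unit vector $u\perp v$.

*Step 2: the linear part.* For the general and the potential class, respectively, define
$$J=c\Big[I+\frac{vu^\top-uv^\top}{\chi}\Big],\qquad J=c\big[I-\alpha_0(vv^\top-uu^\top+\chi vu^\top+\chi uv^\top)\big].$$
The first matrix has symmetric part $cI$ and norm $c/\sqrt{1-\alpha_0}$. The second is symmetric with extreme eigenvalues $c(1\pm\sqrt{\alpha_0})$. By (7), we can choose a rational $c$ such that $J$ is $(\mu+s)$-strongly monotone and $(\ell-s)$-Lipschitz. In particular, $c\ge\mu+s$.

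In the two cases, $Jv$ equals $c(v-u/\chi)$ and $c(v-\alpha_0Wv)$. Both vectors are orthogonal to $Wv$.

Increasing $\xi$ by one shifts all coordinates cyclically. Therefore $M:=\mathbb E[WJ]$ and $\Sigma:=\mathbb E[uu^\top]$ are circulant, and $\mathbb Eu$ and $\mathbb E[Wu]$ are multiples of $v$. Taking inner products with $v$ yields
$$Mv=M^\top v=0,\qquad\Sigma v=0,\qquad\mathbb Eu=0,\qquad\mathbb E[Wu]=\chi v.\tag{8}$$
Because $m$ is odd, the eigenvalues of the symmetric circulant $\Sigma$ on $v^\perp$ come in equal pairs. They are nonnegative and sum to one, so $\|\Sigma\|\le1/2$.

Let $z\perp v$. In the general class, $z^\top Mz=c(\|z\|^2+z^\top\Sigma z)$. In the potential class, $\|Jz-cz\|=c\sqrt{\alpha_0}\,|u^\top z|$, so the Cauchy–Schwarz inequality gives
$$z^\top Mz=\mathbb E\langle Wz,Jz\rangle\ge c\|z\|^2-c\|z\|(z^\top\Sigma z)^{1/2}.$$
In both cases,
$$z^\top Mz\ge\tfrac c4\|z\|^2\qquad\text{for all }z\perp v.\tag{9}$$

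*Step 3: the costs.* Fix a smooth function $\psi$ that equals one on $[0,4]$ and zero on $[9,\infty)$. For linear $G$ we may instead take $\psi\equiv1$. Set
$$\Phi(h,\xi)=\psi(\|h\|^2)\,\langle hu,G(hv)\rangle .$$
Since $G$ is normalized, the Hessian of $\Phi$ is bounded everywhere by an absolute constant $K\ge4$. Let $t\le s\sqrt{1-\alpha}/K$, a bound of the form $c_\alpha\Delta$. With $\bar\pi=\frac1m\sum_iiw_i$, define
$$C(h,\xi)=hJ^\top+\frac t\chi\nabla\Phi(h,\xi)+\Lambda\,\mathbf 1_d(\bar\pi-\pi_1,\dots,\bar\pi-\pi_m).\tag{10}$$
The second term is an $s$-Lipschitz gradient by (7), and the third does not depend on $h$. So the costs belong to the class.

Choose an integer $\Lambda$ larger than twice the norm of the sum of the first two terms on $\|h\|\le2$. This can be done independently of $G$ and $d$. On that ball, the $m$ values of any entry in column $j$ then decrease as $\pi_j$ increases. By (3), $F(h)=\mathbb E[C(h,\xi)W]$, and the third term of (10) contributes zero.

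Write $x=hv$. For $\|h\|\le2$ we have $\nabla\Phi=G(x)u^\top+DG(x)^\top hu\,v^\top$. Using (8), we obtain
$$F(h)=t\,G(x)v^\top+hPM^\top+t\,DG(x)^\top hP\,\Sigma .$$
Multiplying by $v$ gives the first part of (6). By (9) and $t\le s/4$,
$$\langle F(h),hP\rangle\ge(c/4-t)\|hP\|^2\ge\tfrac\mu4\|hP\|^2 .\qquad∎$$

To transfer gaps, suppose a compact convex set $\mathcal H\subseteq\{\|h\|\le2\}$ contains $hvv^\top$ whenever it contains $h$. Put $\mathcal X=\mathcal Hv$. Comparing $h$ with the points $x'v^\top$, $x'\in\mathcal X$, and using (6) gives
$$\operatorname{gap}_{\mathcal H,F}(h)\ge t\operatorname{gap}_{\mathcal X,G}(hv)+\tfrac\mu4\|hP\|^2.\tag{11}$$

### C. Lower bound

**Lemma IV.4** *(Smooth maps with a hidden solution):* There are absolute constants $c_0,\delta_0>0$ such that, for all $d\ge28$ and $0<\delta\le\delta_0$, there is a random normalized map $G$ with two properties.

1. $\mathrm{VI}(\mathbb B_d,G)$ always has exactly one solution.
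2. Any algorithm making at most $\delta^{-c_0d}$ queries to $(G,DG)$ finds a point with gap at most $\delta$ with probability at most $1/4$.

*Proof.* Throughout, $a>0$ is smaller than a suitable absolute constant, and $r=a^4$.

*Step 1: a long curve.* Let $T\ge2$. Call $p_0,\dots,p_T\in\mathbb B_d$ *spread* if each is at distance at least $a$ from the span of any seven or fewer of the others. For spread vectors, a linear combination with at most eight terms has norm at least $a$ times its largest absolute coefficient.

Fix a smooth function $b$ that vanishes outside $(0,4)$, is nondecreasing on $(-\infty,3]$, and is the identity on $[1,3]$. Let $b_j=b$, except that $b_0$ is the identity on $(-\infty,1]$ and $b_T$ is the identity on $[3,\infty)$. For spread vectors, define
$$\Gamma_T(\tau)=\sum_{j=0}^Tb_j(\tau-j)\,p_j,\qquad\tau\in\mathbb R .$$
We drop the subscript when $T$ is fixed. At each $\tau$, at most four vectors occur in $\Gamma$ and its derivatives. The first three derivatives are bounded by $K$. Also, $\Gamma(\tau)=\tau p_0$ for $\tau\le1$, and $\Gamma(\tau)=(\tau-T)p_T$ for $\tau\ge T+3$.

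Let $j(\tau)$ be the integer in $[0,T]$ nearest to $\lfloor\tau\rfloor-2$. For $j=j(\tau)$, the function $b_j$ is the identity on $[\tau-j-1,\tau-j]$ and nondecreasing to the left of this interval. Examining the coefficient of $p_j$ therefore gives
$$\|\Gamma(\tau)-\Gamma(\tau')\|\ge a\min\{\tau-\tau',1\}\quad(\tau'<\tau),\qquad\|\Gamma'(\tau)\|\ge a,\tag{12}$$
$$\|(1-\phi)\Gamma(\tau)+\phi\,\Gamma'(\tau)\|\ge a\quad(\tau\ge1,\ 0\le\phi\le1).\tag{13}$$

*Step 2: the map.* Call $\tau$ a *foot* of $x$ if $y:=x-\Gamma(\tau)$ satisfies $\|y\|<4r$ and $y\perp\Gamma'(\tau)$. By (12), two feet of the same point differ by at most $8a^3$. Between them $\|x-\Gamma\|\le Ka^3$, so the derivative of $\langle\Gamma-x,\Gamma'\rangle$ is at least $a^2-Ka^3\ge a^2/2$. Hence the foot is unique.

By the implicit function theorem, the points having a foot form an open set. On this set $\tau$ is smooth, and
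$$\nabla\tau=\frac{\Gamma'(\tau)}{\|\Gamma'(\tau)\|^2-\langle y,\Gamma''(\tau)\rangle},\tag{14}$$
with denominator at least $a^2/2$.

Choose three smooth cutoffs with fixed profiles, the last two being functions of $\|y\|^2/r^2$:

- $\zeta(\tau)\in[0,1]$ equals one on $[-1,T+4]$, vanishes outside $(-2,T+5)$, and is nonincreasing on $[T+4,T+5]$.
- $\omega\in[-1,1]$ equals $1$ for $\|y\|\le r$ and $-1$ for $\|y\|\ge2r$.
- $\phi\in[0,1]$ equals $1$ for $\|y\|\le2r$ and $0$ for $\|y\|\ge3r$.

Set $H_T(x)=x$ if $x$ has no foot, and otherwise
$$H_T(x)=x-\zeta\phi\,\big(\Gamma(\tau)+\omega\,\Gamma'(\tau)\big).$$
The subtracted term is supported in a compact subset of the open set above, so $H_T$ is smooth. We have $H_T(x)=x$ for $\|x\|\ge R$, where $R$ is an absolute constant. By (14) and the chain rule, $H_T-\mathrm{id}$ and its first two derivatives are bounded by $a^{-K}$, uniformly in $d$ and $T$.

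*Step 3: location of the zero.* We claim that $\|H_T(x)\|\ge r$ unless $x$ has a foot $\tau>T+4$. There are four cases.

- Suppose $x$ has no foot. Every point of norm less than $r$ has the foot $\langle x,p_0\rangle/\|p_0\|^2$. So $\|H_T(x)\|=\|x\|\ge r$.
- Suppose $\tau\le1$. Then $H_T(x)$ is $y$ plus a multiple of $p_0$, and $y\perp p_0$. This suffices if $\|y\|\ge r$. Otherwise the multiple is $(1-\zeta)\tau-\zeta\le-1$, and the norm is at least $a$.
- Suppose $1\le\tau\le T+4$ and $\|y\|\le2r$. Then $H_T(x)=y-\omega\Gamma'$ is an orthogonal sum. Either $\|y\|\ge r$, or $\omega=1$ and (12) applies.
- Suppose $1\le\tau\le T+4$ and $\|y\|\ge2r$. Then $H_T(x)=y+(1-\phi)\Gamma+\phi\Gamma'$, whose norm is at least $a-4r\ge r$ by (13).

For $\tau>T+4$, the vector $H_T(x)$ is $y$ plus a multiple of $p_T$, with $y\perp p_T$. It vanishes exactly when $y=0$ and
$$\zeta(\tau)=\frac{\tau-T}{1+\tau-T}.$$
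The left side decreases from one to zero, and the right side is strictly increasing with values in $(0,1)$. So $H_T$ has exactly one zero.

*Step 4: hiding the curve.* Say that $x$ *detects* $p_j$ if $p_j$ is within distance $a$ of the span of $x$ and at most three other vectors $p_i$.

Let $2\le S\le T$. The curves $\Gamma_S$ and $\Gamma_T$ agree for $\tau\le S+1$. Suppose $x$ is within $5r$ of a point of either curve with $\tau\ge S+1$. For that curve $j(\tau)\ge S-1$, and the coefficient of $p_{j(\tau)}$ is at least one. So $x$ detects $p_{j(\tau)}$. Together with Step 3, this shows
$$x\text{ detects no }p_j\text{ with }j\ge S-1\ \Longrightarrow\ H_S=H_T\text{ near }x,\ \text{ and }\ \|H_T(x)\|\ge r.\tag{15}$$

Let $k_0=\lfloor a^{-d/20}\rfloor$ and $T=2k_0+2$, and draw the $p_j$ independently and uniformly from $\mathbb B_d$. Since $\mathbb B_7\times\mathbb B_{d-7}\subseteq\sqrt2\,\mathbb B_d$, the probability that $p_j$ lies within $a$ of a fixed subspace of dimension at most seven is at most
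$$2^{d/2}a^{d-7}\le a^{d/2}.$$

Consider an algorithm with queries $x^1,\dots,x^{k_0}$ and output $x^{k_0+1}$. In an auxiliary run, answer the $k$th query using $H_{2k}$, or using the identity map if $p_0,\dots,p_{2k}$ are not spread. In this run, $x^k$ depends only on $p_0,\dots,p_{2k-2}$ and the algorithm's own randomness. So each $p_j$ with $j\ge2k-1$ is independent of $x^k$ and the other vectors, taken jointly.

By a union bound, except with probability
$$2(T+1)^8a^{d/2}\le2\cdot5^8a^{d/10}\le1/5,$$
the vectors are spread and no $x^k$ detects any $p_j$ with $j\ge2k-1$. On this event, (15) shows inductively that the auxiliary run coincides with the run on $H_T$, and that $\|H_T(x^{k_0+1})\|\ge r$. Conditional on the vectors being spread, the event fails with probability at most $1/4$.

*Step 5: scaling.* Under this conditional distribution, set $G(x)=a^{K_1}H_T(2Rx)$, where the absolute constant $K_1$ is large enough to make $G$ normalized. For $\|x\|\ge1/2$, $G(x)$ is a positive multiple of $x$. Hence, on all of $\mathbb B_d$,
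$$\operatorname{gap}_{\mathbb B_d,G}(x)=\|G(x)\|+\langle G(x),x\rangle\ge\tfrac12\|G(x)\|.$$
The only solution is therefore the zero of $G$. With probability at least $3/4$, the output has gap at least $a^{K_1+4}/2>a^{K_1+5}$. Choosing $a$ with $a^{K_1+5}=\delta$ completes the proof. ∎

**Theorem IV.5** *(Complexity above the threshold):* Let $\Delta>0$. There are $c_1>0$ and $n_0$, depending only on $\alpha$ and $\ell/\mu$, such that for all $n\ge n_0$ and $0<\epsilon\le c_\alpha\Delta$,
$$(\Delta/\epsilon)^{c_1n}\le Q(n,\epsilon)\le(\Delta/\epsilon)^{2n}.$$
The lower bound holds even if the costs are smooth, the solution is unique, and $\xi$ is uniform on a finite set whose size depends only on $\alpha$ and $\ell/\mu$.

*Proof.* The upper bound follows from the third claim of Proposition IV.2 when $c_\alpha$ is small and $n_0$ is large.

For the lower bound, take $m$ and the largest allowed $t$ from Proposition IV.3. Put $d=\lfloor n/m\rfloor$ and $\delta=\epsilon/t$. The ratio $t/\Delta$ depends only on $\alpha$. So for small $c_\alpha$ we have $\delta\le\min\{\delta_0,(\epsilon/\Delta)^{1/2}\}$, and for $n\ge28m$ we have $d\ge28$.

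Embed the random map of Lemma IV.4 in the first $dm$ coordinates. Give the remaining coordinates $z$ the deterministic cost $\mu z$. Then (11) holds on $\mathbb B_n$ with $\mathcal X=\mathbb B_d$ and an extra term $\mu\|z\|^2$ on the right. It follows that the solution is unique, and that a point with gap at most $\epsilon$ yields a point with gap at most $\delta$ for $G$.

Each evaluation takes one query to $(G,DG)$. Therefore
$$Q(n,\epsilon)\ge\delta^{-c_0d}\ge(\Delta/\epsilon)^{c_0n/(4m)}.\qquad∎$$

**Remark IV.6** *(Other risk measures):* A spectral risk measure integrates the decreasing rearrangement of $Z$ against a nonincreasing probability density $\varphi$ on $[0,1]$. Suppose $\varphi$ is square-integrable and nonconstant, and put $\alpha=\|\varphi\|_2^{-2}$. Then (2) holds, and (3) and the two properties following it hold with $w_i=m\int_{(i-1)/m}^{i/m}\varphi$. Apart from equivariance under adding constants, this section uses nothing else about the CVaR. Its results therefore hold for every such risk measure. •

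## V. Examples with affine costs

### A. Failure of the projected algorithm

Theorem IV.5 does not by itself exclude slow asymptotic convergence. We now exclude it for the projected algorithm of [1],
$$h^{k+1}=\Pi_{\mathcal H}\big(h^k-\gamma^k\widehat F^{N_k}(h^k)\big).$$
Here $\widehat F^{N_k}$ is the empirical CVaR from $N_k$ fresh samples, and the positive step-sizes satisfy $\sum_k(\gamma^k)^2<\infty$.

**Proposition V.1** *(Nonconvergence above the threshold):* Let $\Delta>0$. There are affine costs in the class, a compact set $\mathcal H$ defined by two convex quadratic inequalities, and $h^0\in\mathcal H$ with the following property. The VI has a unique solution $h^*$, and if $N_k\ge N$ for all $k$, then
$$\mathbb P\big(\|h^k-h^*\|\ge1/\sqrt2\ \text{ for all }k\big)\ge1-O(1/N).$$
The implied constant depends only on the instance and the step-sizes.

*Proof.* Apply Proposition IV.3 with $d=2$ and
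$$G(x)=\tfrac15(-x_1-x_2,\ x_1-x_2),\qquad\mathcal H=\{h:\|hv\|^2\le1,\ \|hP\|^2\le1\}.$$
Since $G$ has no real eigenvalue, zero is the only solution of $\mathrm{VI}(\mathbb B_2,G)$. By (11), $h^*=0$ is the only solution of $\mathrm{VI}(\mathcal H,F)$.

Write $x^k=h^kv$, and choose $h^0$ with $\|x^0\|=1$. The set $\mathcal H$ is an orthogonal product, so
$$x^{k+1}=\Pi_{\mathbb B_2}\big(x^k-\gamma^k(tG(x^k)+\beta^k)\big),\qquad\beta^k:=\big(\widehat F^{N_k}(h^k)-F(h^k)\big)v .$$
The infimum defining the CVaR can be restricted to an interval containing all values of the costs on $\mathcal H$. So $\|\beta^k\|$ is at most a constant times the total variation distance between the empirical and true distributions on $[m]$. Writing $\mathbb E_k$ for expectation given the past, we get $\mathbb E_k\|\beta^k\|^2\le B/N$ for a constant $B$.

Take $N$ so large that $\sqrt{B/N}\le t/10$, and define the martingale
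$$Y_k=\sum_{j<k}\gamma^j\langle x^j,\beta^j-\mathbb E_j\beta^j\rangle .$$
Since $\langle G(x),x\rangle=-\|x\|^2/5$, whenever $\|x^k\|\ge1/2$ we have
$$\|x^{k+1}\|^2\ge\min\{1,\ \|x^k\|^2-2(Y_{k+1}-Y_k)\}.$$
By Doob's inequality, $\sup_k|Y_k|\le1/8$ except with probability $64B\sum_k(\gamma^k)^2/N$. On this event, sum the displayed inequality from the last index at which $\|x^j\|=1$. By induction, $\|x^k\|^2\ge1/2$ for all $k$. Finally, $\|h^k\|\ge\|x^k\|$. ∎

In this example $\langle F(xv^\top)-F(0),xv^\top\rangle<0$ for $0<\|x\|\le1$. Together with Lemma IV.1, this shows that $F$ is monotone for all costs in the class, in all dimensions, if and only if $\Delta\le0$.

### B. CVaR-based routing games

In the routing model of [1, Section III-A], two origin–destination pairs with unit demands give a feasible set that is a product of two simplices. That model allows a path cost to depend on the whole flow vector, and we use this freedom. We do not claim that the costs below are sums of edge costs.

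**Proposition V.2** *(Hardness with explicitly given costs):* Fix a rational $\alpha\in(0,1)$ and $\mu,\ell$ with $\Delta>0$. Finding a point with gap at most $n^{-2}$ on a product of two unit simplices is PPAD-hard, even for rational affine costs in the class with a constant number of equally likely scenarios.

*Proof.* For every fixed $\theta>0$, finding a $d^{-\theta}$-approximate Nash equilibrium of a $d\times d$ bimatrix game $(R_1,R_2)$ with entries in $[0,1]$ is PPAD-hard [15]. Given such a game, apply Proposition IV.3 with a fixed rational $t$ to the normalized linear map
$$G(x_1,x_2)=-\frac1{3d}\big(R_1x_2,\ R_2^\top x_1\big).$$
The quantities $\chi^2$, $vv^\top$, $uu^\top$ and $\chi uv^\top$ are rational. So the costs (10) are rational and can be written down in polynomial time.

Let $\mathcal H$ consist of the nonnegative $2d\times m$ matrices whose upper and lower halves each sum to one. Then $n=2dm$, and $\sqrt m\,hv$ is a pair of mixed strategies. The sum of the two players' regrets equals $3dm\operatorname{gap}_{\mathcal X,G}(hv)$. By (11), a gap of at most $n^{-2}$ bounds this sum by $3/(4tmd)$, which is at most $d^{-1/2}$ for large $d$. ∎

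## VI. Conclusions

For CVaR-based VIs with strongly monotone and Lipschitz realizations, one threshold on $\ell/\mu$ decides both whether monotonicity is always inherited and whether the worst-case evaluation complexity is independent of the dimension. Above it, exhaustive search is optimal at small gaps, up to a constant in the exponent. Special structure, such as additive uncertainty, can still make individual problems easy. We have not determined the optimal rate exactly at the threshold, the best constant in the exponent, or the threshold in a fixed small dimension.
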